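# EXACT SEQUENTIAL INFERENCE FOR CONDITIONAL QUANTILE FUNCTIONS AT THE OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** For a conditional quantile in a Hölder model of known order and radius, we construct a randomized sequential estimator that is exactly normal, with the true value as its mean and a prescribed variance. Its sample size has the minimax order in probability. This is a case of a general equivalence for bounded functionals of i.i.d. observations and regular rates polynomially slower than $n^{-1/2}$: a functional can be estimated uniformly at such a rate if and only if it has an exactly normal sequential estimator whose sample size has a tail of that order. For the conditional quantile, every nondegenerate exact one-sided confidence limit has infinite expected sample size at some distribution. If only the total coverage of a short two-sided interval must be exact, the expected sample size can have the minimax order. The tail $\exp(-cn/\log^{2+\epsilon}n)$ is then attainable for every $\epsilon>0$, but not for $\epsilon=0$.

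*AMS Subject Classifications:* 62G15, 62L12, 62G20.

*Keywords and Phrases:* conditional quantile, exact coverage, minimax rate, stopping time, Bernoulli factory, quasi-analyticity, Wiener process.

*Short Title:* Exact Inference for Conditional Quantiles

## 1. INTRODUCTION

Suppose that pairs $(X_i,Z_i)$ arrive independently from a distribution $P$ on $[0,1]^d\times R$, and write $G(z|x)$ for the conditional distribution function of $Z$ given $X=x$. For a fixed $p\in(0,1)$, we want confidence statements on

$$\xi_p(x)=\inf\{z:G(z|x)\ge p\},\tag{1.1}$$

and chiefly on its value $\xi_0$ at a given point $x_0$.

Gangopadhyay and Sen (1988) obtained bootstrap intervals for $\xi_0$ from $n^{4/5-\eta}$ nearest neighbors, for $d=1$. With $n^{4/5}$ neighbors the normal limit acquires a bias, and they asked whether the optimal rate can be attained. Later work has reduced or bounded the error of such approximations. Goldman and Kaplan (2017) obtained two-sided coverage error $O(n^{-2/3})$ with a small bandwidth. Calonico, Cattaneo and Farrell (2022) found the best coverage error of local polynomial Wald intervals for a regression function. Bugni, Canay and Kim (2026) bounded the total variation distance between the induced order statistics and an ideal sample from $G(\cdot|x_0)$. Intervals that allow for the worst possible bias [Donoho (1994)] keep the optimal rate but are conservative. All these methods use a fixed sample size, for which bias is known to be a real obstruction [Rosenblatt (1956), Liu and Brown (1993)].

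For a normal mean with unknown variance, Stein (1945) overcame the impossibility theorem of Dantzig (1940) by making the sample size random. Huber (2017) gave an exact sequential pivot for a Bernoulli mean. The nonparametric theory of fixed-width intervals [Sen (1981), Stute (1983)] is largely asymptotic. Random sample sizes are also known to yield unbiased estimators [Rychlik (1995), Rhee and Glynn (2015)], but these do not have a known distribution.

We show that sequential sampling can remove the bias and the normal approximation together, at no cost in the rate, and we determine the price paid in the tail of the sample size. The construction uses the idea of Keane and O'Brien (1994), in which each stage of a simulation estimates what the earlier stages have left undone. Nacu and Peres (2005) related the running time of such Bernoulli factories to the smoothness of the simulated function. Our results concern unknown distributions in arbitrary models, where the role of smoothness is taken by the minimax rate.

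Section 2 states the results. Section 3 develops an exact representation of the normal density and proves the first two theorems. The other two are proved in Section 4, and Section 5 discusses the scope of the results.

## 2. THE MAIN RESULTS

A *procedure* $(N,T)$ takes i.i.d. observations until a stopping time $N$ and then reports $T$. We require $N<\infty$ a.s. under every distribution in the model. Procedures and fixed-sample estimators may use auxiliary randomization.

Call a positive sequence $\rho(n)$ a *regular rate* if

$$\rho(n)\downarrow0,\qquad n^{\gamma}\rho(n)\ \text{ is nondecreasing for some }\gamma\in(0,\tfrac12).\tag{2.1}$$

**THEOREM 2.1.** *Let $\theta$ be a bounded real functional on any family $\mathcal P$ of distributions, and let $\rho$ be a regular rate. The following are equivalent.*

*(a) There are a constant $A$ and estimators $\hat\theta_n$, based on $n$ observations, with*

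$$P\{|\hat\theta_n-\theta(P)|>A\rho(n)\}\le\tfrac14\qquad(n\ge1,\ P\in\mathcal P).$$

*(b) There is a constant $C$ such that, for each $\sigma\in(0,1]$, some procedure satisfies*

$$T\sim\mathcal N(\theta(P),\sigma^2),\qquad P\{N>n\}\le C\rho(n)/\sigma\qquad(n\ge1,\ P\in\mathcal P).\tag{2.2}$$

*(c) For one $\sigma>0$, some procedure has $T\sim\mathcal N(\theta(P),\sigma^2)$ for all $P\in\mathcal P$, and $\sup_PP\{N>n\}=O(\rho(n))$.*

*The constant in (b) depends only on $A$, $\rho$ and a bound for $|\theta|$.*

We now specify the conditional quantile model. Fix $s>0$, $x_0\in[0,1]^d$ and $L\ge2/\min(p,1-p)$. Let $\|u\|_s$ be the Hölder norm on $[0,1]^d$. This is the least common bound for the derivatives of $u$ of order less than $s$ and for the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. For the rest of this section, $\mathcal P$ consists of all distributions satisfying the following conditions.

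[A1] $X$ has a density $f$ on $[0,1]^d$ with $1/L\le f\le L$.

[A2] (a) $\|G(z|\cdot)\|_s\le L$ for every $z$.

(b) For every $x$, $|\xi_p(x)|\le L$, and $G(\cdot|x)$ has a density that is at least $1/L$ within distance $1/L$ of $\xi_p(x)$.

Put $r=s/(2s+d)$, so that $r=2/5$ for $s=2$, $d=1$. In the next three theorems $c$ and $C$ are positive constants depending only on $d,s,L,p,\alpha$, unless stated otherwise.

**THEOREM 2.2.** *Under* [A1] *and* [A2] *there are procedures with the following properties for every $P\in\mathcal P$.*

*(i) For a given $\sigma\in(0,1]$,*

$$T\sim\mathcal N(\xi_0,\sigma^2),\qquad P\{N>n\}\le Cn^{-r}/\sigma\quad(n\ge1).\tag{2.3}$$

*(ii) A process $\{\hat\xi(t),t>0\}$ is generated with exactly the law of $\{\xi_0+t^{-1}B(t),t>0\}$, where $B$ is a standard Wiener process. Its path up to time $t\ge1$ uses $N(t)$ observations, with $P\{N(t)>n\}\le Ct^{1/2}n^{-r}$.*

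*(iii) For given $m\ge2$ and $\alpha\in(0,1)$, a band contains the whole curve $\xi_p(\cdot)$ with probability exactly $1-\alpha$. Its width is $O_P((\log m/m)^r)$ and it uses $O_P(m)$ observations, uniformly in $P$ and $m$.*

Thus, with $\sigma=m^{-r}$, the usual normal interval has length of order $m^{-r}$, exact coverage and exactly equal tails, and it uses $O_P(m)$ observations. Part (ii) is an exact counterpart of the Wiener process limit in Theorem 2.2 of Gangopadhyay and Sen (1988).

For the lower bounds, let $P_u$ be the distribution on $[0,1]^d\times[0,1]$ with density

$$1+u(x)(2z-1),\qquad\|u\|_s\le\tfrac12.\tag{2.4}$$

These distributions belong to $\mathcal P$, and $\xi_0=p$ under $P_0$.

**THEOREM 2.3.** *Let $\alpha\in(0,1)$, and let $(N,U)$ satisfy $P\{U\ge\xi_0\}=1-\alpha$ for all $P\in\mathcal P$.*

*(i) At every $P=P_u$ with $\|u\|_s\le1/4$,*

$$P\{|U-\xi_0|<cn^{-r}\}\le C\,E\min\{1,(N/n)^{1/2}\}\qquad(n\ge1).\tag{2.5}$$

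*In particular, every procedure with $T\sim\mathcal N(\xi_0,\sigma^2)$ throughout $\mathcal P$, where $\sigma\le1$, satisfies at each such $P$*

$$P\{N\ge c\sigma^{-1/r}\}\ge c,\qquad\limsup_{n\to\infty}n^rP\{N>n\}\ge c/\sigma.\tag{2.6}$$

*(ii) If $P_0\{|U-p|<c\}>0$, then $\limsup n^rP\{N>n\}>0$ for some $P\in\mathcal P$. Hence $EN^r=\infty$ for that $P$.*

The condition in (ii) only excludes limits that never come near the true value. In particular, (ii) applies to every short interval with exactly equal tails. The answer changes when only the total coverage is prescribed.

**THEOREM 2.4.** *Let $0<\alpha<1/2$ and $0<\ell\le c$. For positive integers $\nu_1\le\nu_2\le\cdots$, put*

$$S=\sum_{j\ge1}(j\nu_j)^{-1/2}.\tag{2.7}$$

*Consider procedures reporting a possibly empty interval $I$ of length at most $\ell$, with*

$$P\{\xi_0\in I\}=1-\alpha,\qquad P\{N>\nu_j\}\le e^{-j}\qquad(j\ge1,\ P\in\mathcal P).\tag{2.8}$$

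*(i) Such a procedure exists if $S\le c\,\ell^{1/(2r)}$.*

*(ii) If one exists and $\nu_{2j}\le a\nu_j$ for all $j$, then $S\le C\ell^{1/(2r)}$, where $C$ may also depend on $a$.*

For $\epsilon>0$, part (i) permits $\nu_j$ to be a large multiple of $\ell^{-1/r}j\log^{2+\epsilon}(ej)$. This gives $EN=O(\ell^{-1/r})$, an order that cannot be improved (see the end of Section 4). For fixed $\ell$, the tail is then $O(\exp\{-c'n/\log^{2+\epsilon}n\})$ for some $c'>0$. When $\epsilon=0$ the series diverges. Hence no exact interval of length $\ell$ has a tail that is uniformly $O(\exp\{-c'n/\log^2n\})$, and in particular none has a bounded sample size.

## 3. AN EXACT REPRESENTATION OF THE NORMAL DENSITY

Assume (a) of Theorem 2.1, with $A$ enlarged so that $A\rho(1)\ge\max(1,\sup|\theta|)$. We write $\|\cdot\|$ for the $L^2(P)$ norm. The first lemma combines medians of block estimates by the intersection device of Devroye, Lerasle, Lugosi and Oliveira (2016).

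**Lemma 3.1.** *There are estimators $\tilde\theta_n$ and an absolute constant $K\ge1$ such that*

$$E\exp\{(\tilde\theta_n-\theta)^2/(KA\rho(n))^2\}\le2\qquad(n\ge1,\ P\in\mathcal P).$$

*Proof.* For $k\le n$, compute the estimator in (a) on $k$ disjoint blocks of size $[n/k]$. Let $I_k$ be the closed interval of radius $e_k=(2k)^{1/2}A\rho(n)$ about the median of these estimates. By (2.1), $e_k\ge A\rho([n/k])$. Hoeffding's inequality therefore gives $P\{\theta\notin I_k\}\le e^{-k/8}$.

Put $I_{n+1}=[-A\rho(1),A\rho(1)]$. Let $\tilde\theta_n$ be the midpoint of $\bigcap_{i\ge k}I_i$ for the least $k$ at which this intersection is nonempty. If every $I_i$ with $i\ge k$ contains $\theta$, then $\tilde\theta_n\in I_k$. Hence

$$P\{|\tilde\theta_n-\theta|>2e_k\}\le9e^{-k/8}.$$

This also holds for $k>n$, since then $2e_k\ge2A\rho(1)$. Integrating the tail bound proves the lemma. ∎

Let $\varphi$ be the standard normal density. For $\lambda\ge2$ and $j\ge0$, define

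$$\varphi_j(u)=\varphi(u)e^{-\lambda^{-j}(1+u^2)},\qquad\Delta_j=\varphi_j-\varphi_{j-1},\qquad\pi_j=\int\Delta_j,\tag{3.1}$$

with $\varphi_{-1}=0$. Then $\Delta_j>0$, $\sum\Delta_j=\varphi$ and $\sum\pi_j=1$.

**Lemma 3.2.** *(i) $\pi_j\le2\lambda^{1-j}$ for $j\ge0$, and $\Delta_j\le\lambda\Delta_{j+1}$ for $j\ge1$.*

*(ii) Suppose that $E\exp(\varepsilon^2/\delta^2)\le2$, where $\delta=\kappa\lambda^{-j}$ and $0<\kappa\le1/6$. Then, for an absolute constant $C_0$, all $u$ and all $i\le j$,*

$$\|\varphi_i(u-\varepsilon)-\varphi_i(u)\|\le C_0\kappa\,\Delta_{j+1}(u).\tag{3.2}$$

*Proof.* Put $w=1+u^2$. The bound on $\pi_j$ follows from $1-e^{-x}\le x$. For $j\ge1$,

$$\Delta_j(u)=\varphi(u)\int_{\lambda^{-j}}^{\lambda^{1-j}}we^{-\eta w}\,d\eta,$$

and the substitution $\eta=\lambda\eta'$ completes (i).

In (ii) we may assume $i\ge0$. Then $\varphi_i(u-\varepsilon)/\varphi_i(u)=e^x$, where $x=a(2u\varepsilon-\varepsilon^2)$ and $0<a\le3/2$. We have

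$$\max(x,0)\le3|u\varepsilon|\le\frac{\varepsilon^2}{4\delta^2}+9\delta^2w,\qquad|x|\le C\delta w\,e^{\varepsilon^2/(4\delta^2)}.$$

Since $|e^x-1|\le|x|e^{\max(x,0)}$, the left side of (3.2) is at most $C\delta w\,e^{9\delta^2w}\varphi_j(u)$. On the other hand, $e^y-1\ge ye^{y/2}$ for $y\ge0$, so

$$\Delta_{j+1}(u)\ge\varphi_j(u)\{e^{\lambda^{-j}w/2}-1\}\ge\tfrac12\lambda^{-j}w\,e^{\lambda^{-j}w/4}\varphi_j(u).$$

Finally, $9\delta^2\le\lambda^{-j}/4$. ∎

Dividing $\theta$ by $\sigma$, we take the target variance to be one, and put $\rho_*(n)=KA\rho(n)/\sigma$. Fix $\kappa\le1/6$ with $5C_0\kappa\le1/4$. Let $n_j$ be the least $n$ with $\rho_*(n)\le\kappa\lambda^{-j}$. Since $\rho_*(1)\ge1$, we have $n_j\ge2$, and (2.1) gives

$$2^{-\gamma}\kappa\lambda^{-j}\le\rho_*(n_j)\le\kappa\lambda^{-j},\qquad n_j/n_i\ge\tfrac12\lambda^{(j-i)/\gamma}\quad(i<j).\tag{3.3}$$

Thus $b_{ij}=[n_j/n_i]\ge\lambda^{(j-i)/\gamma}/4$. Because $\gamma<1/2$, we can fix $\lambda$, depending only on $\gamma$, so that

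$$\sum_{i<j}\lambda^{j-i}b_{ij}^{-1/2}\le\tfrac12\qquad\text{for all }j.\tag{3.4}$$

We now define random functions $M_j(y)$ recursively, with $M_j$ computed from $n_j$ observations. Write

$$\hat\varphi_j(y)=\varphi_j(y-\tilde\theta_{n_j}),\qquad\hat\Delta_j(y)=\Delta_j(y-\tilde\theta_{n_j}).$$

For $i<j$, let $\bar M_{ij}$ be the average of $M_i$ over $b_{ij}$ disjoint blocks of these observations, with independent randomization in each block. Set

$$M_j=\min\Big\{2\hat\Delta_j,\ \Big(\hat\varphi_j-\sum_{i<j}\bar M_{ij}\Big)^+\Big\}.\tag{3.5}$$

**THEOREM 3.1.** *For every $P\in\mathcal P$ and every real $y$,*

$$\sum_{j\ge0}E\,M_j(y)=\varphi(y-\theta(P)).\tag{3.6}$$

*Proof.* Fix $P$ and $y$. Evaluate $\varphi_j$ and $\Delta_j$ at $y-\theta$, and the random functions at $y$. Put $R_j=\varphi_j-\sum_{i<j}EM_i$. We prove by induction that

$$\|M_j-R_j\|\le\tfrac12\Delta_{j+1}.\tag{3.7}$$

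Suppose this holds for all indices below $j$. We have $R_0=\Delta_0$, and $R_j=\Delta_j+R_{j-1}-EM_{j-1}$ for $j\ge1$. Hence $0\le R_j\le2\Delta_j$.

Projection on the interval $[0,2\hat\Delta_j]$ is a contraction, and it moves $R_j$ by at most $2|\hat\Delta_j-\Delta_j|$. Therefore

$$|M_j-R_j|\le|\hat\varphi_j-\varphi_j|+2|\hat\Delta_j-\Delta_j|+\sum_{i<j}|\bar M_{ij}-EM_i|.$$

By Lemmas 3.1 and 3.2(ii), the first two terms have total norm at most $5C_0\kappa\Delta_{j+1}\le\Delta_{j+1}/4$. By independence of the blocks, the induction hypothesis and Lemma 3.2(i),

$$\|\bar M_{ij}-EM_i\|\le\tfrac12b_{ij}^{-1/2}\Delta_{i+1}\le\tfrac12b_{ij}^{-1/2}\lambda^{j-i}\Delta_{j+1}.$$

Now (3.4) yields (3.7). It follows that $|\varphi_j-\sum_{i\le j}EM_i|\le\Delta_{j+1}/2\to0$. ∎

**Proof of Theorem 2.1.** *(a) implies (b).* One trial runs as follows.

1. Draw $J$ with $P\{J=j\}=\pi_j$, and take $n_J$ new observations.
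2. Draw $Y$ from the density $\hat\Delta_J/\pi_J$.
3. Accept $Y$ with probability $M_J(Y)/\{2\hat\Delta_J(Y)\}$.

By (3.6), an accepted value has subdensity $\frac12\varphi(y-\theta)$. Repeat independent trials, and let $T$ be the first accepted value. Then $T\sim\mathcal N(\theta,1)$, and the expected number of trials is two.

By subadditivity and Wald's identity,

$$E\min(1,N/n)\le2\sum_j\pi_j\min(1,n_j/n).$$

The terms with $n_j\ge n$ sum to at most $C\rho_*(n)$, by Lemma 3.2(i) and (3.3). A term with $n_j<n$ is at most

$$C\rho_*(n_j)\,n_j/n\le C\rho_*(n)(n_j/n)^{1-\gamma},$$

and the $n_j$ grow at least geometrically. Hence

$$P\{N>n\}\le E\min(1,N/n)\le C\rho(n)/\sigma.\tag{3.8}$$

*(b) implies (c)* trivially.

*(c) implies (a).* We use the splitting and Russian roulette method of Monte Carlo [see Hammersley and Handscomb (1964)]. We may assume that $N\ge1$ and that the procedure draws its randomization step by step. Fix an integer $k\ge0$ and put

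$$\beta=\gamma+\tfrac12,\qquad\omega_{-1}=1,\qquad\omega_j=\rho(2^j)2^{-\beta(k-j)}\quad(0\le j\le k).$$

Start with one empty run of the procedure. At stage $j=0,\dots,k$, replace each unfinished run by a random number of copies, obtained by rounding $\omega_{j-1}/\omega_j$ up or down without bias. Give each copy weight $\omega_j$. Continue it with its own new observations and randomization until it stops or its history has length $2^j$. A copy that stops scores $\omega_j1(T>0)$. Let $H$ be the total score.

Splitting preserves expected weight. Thus $EH=P\{T>0,N\le2^k\}$. Also, the expected number $v_j$ of copies at stage $j$ satisfies

$$v_j=P\{N>[2^{j-1}]\}/\omega_j\le C2^{\beta(k-j)}.$$

Since $\beta<1$, the expected number of observations used is at most $\sum_j2^jv_j\le C_12^k$.

Assign to each unfinished run the conditional probability of $\{T>0,N\le2^k\}$ given its history. The score so far, plus the weighted sum of these probabilities, is a martingale ending at $H$. The variance of a randomly rounded number is at most its mean, so the splitting at stage $j$ contributes at most $\omega_j^2v_j$ to the variance of $H$. The continuation also contributes at most $\omega_j^2v_j$. Since $\beta>2\gamma$,

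$$\operatorname{Var}H\le C\sum_{j\le k}\rho(2^j)^22^{-\beta(k-j)}\le C\rho(2^k)^2.$$

Given a large $n$, take the largest $k$ with $8C_12^k\le n$, and abandon the computation if it needs more than $n$ observations. By the inequalities of Markov and Chebyshev, we obtain an estimate of $P\{T>0\}=\Phi(\theta/\sigma)$ with error $O(\rho(n))$, with probability at least $3/4$. As $\theta$ is bounded, $\Phi^{-1}$ is Lipschitz on a compact interval containing all these probabilities. Truncating to that interval and inverting gives (a). Small $n$ are covered by enlarging $A$. ∎

For conditional quantiles we need only the familiar rates of estimation. We include a proof because uniformity over $\mathcal P$ is essential.

**Lemma 3.3.** *Under* [A1] *and* [A2], *$\xi_0$ can be estimated with error $O_P(n^{-r})$, and $\xi_p(\cdot)$ with error $O_P((\log n/n)^r)$ in the supremum norm, both uniformly in $P$.*

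*Proof.* Partition $[0,1]^d$ into cubes of side $h$. In each cube, fit $1(Z_i\le z)$ by least squares on the polynomials of degree less than $s$, in rescaled coordinates. Call the fit $\hat G(z|x)$.

By [A1] and Bernstein's inequality, outside an event of probability $Ce^{-cnh^d}$, a given cube contains at most $Cnh^d$ points and its Gram matrix has least eigenvalue at least $cnh^d$. Each fitted coefficient is then of the form $\sum w_i1(Z_i\le z)$, with $\sum|w_i|\le C$ and $\sum w_i^2\le C/(nh^d)$. By Taylor's formula and [A2](a), the conditional bias is at most $Ch^s$.

Given the $X_i$, symmetrization and Doob's inequality, applied after ordering the $Z_i$, give

$$E\sup_z\Big|\sum w_i\{1(Z_i\le z)-G(z|X_i)\}\Big|\le4\Big(\sum w_i^2\Big)^{1/2}.$$

The bounded differences inequality now shows that, for $v\ge1$,

$$|\hat G(z|x)-G(z|x)|\le C\{h^s+v(nh^d)^{-1/2}\}$$

for all $z$ and all $x$ in the cube, outside probability $Ce^{-v^2}+Ce^{-cnh^d}$.

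Estimate $\xi_p(x)$ by $\inf\{z:\hat G(z|x)\ge p\}$, truncated to $[-L,L]$. By [A2](b), an error $e<L^{-2}$ in $\hat G$ causes an error of at most $Le$ in this estimate. For $x_0$, take $h\asymp n^{-1/(2s+d)}$. For the whole curve, take $h\asymp(\log n/n)^{1/(2s+d)}$ and $v^2=C\log n$, and sum over the cubes. ∎

The quantile curves are continuous. By approximate projection, we may therefore take the curve estimates from a fixed countable set of such curves, without changing the rate.

**Proof of Theorem 2.2.** Part (i) follows from Lemma 3.3 and Theorem 2.1.

For (ii), put $t_{-1}=0$ and $t_j=2^j$. Successive runs of (i) give independent variables $T_j\sim\mathcal N(\xi_0,(t_j-t_{j-1})^{-1})$. Let $W(0)=0$, let $W$ have increments $(t_j-t_{j-1})T_j$, and interpolate with independent Brownian bridges. Then $W$ is a Wiener process with drift $\xi_0$. Set $\hat\xi(t)=W(t)/t$. Summing (3.8) over the $j$ with $t_{j-1}<t$ gives the bound on $N(t)$.

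For (iii), let $\rho(n)=(\log(en)/n)^r$, and compute a curve estimate $\hat\xi$ from $m$ observations. With $\hat\xi$ held fixed, the functional

$$D(P)=\sup_x|\hat\xi(x)-\xi_p(x)|$$

is bounded by $2L$. By Lemma 3.3 and the triangle inequality, it satisfies (a) of Theorem 2.1, with a constant free of $\hat\xi$. From new observations, generate $T\sim\mathcal N(D,\sigma^2)$ with $\sigma=\rho(m)$.

The band about $\hat\xi$ of half-width $T+\sigma\Phi^{-1}(1-\alpha)$, empty if this number is negative, covers the curve with probability exactly $1-\alpha$. Its width is $O_P(\rho(m))$. By (2.2), the probability of needing more than $km$ further observations is at most $C\rho(km)/\rho(m)\le C\rho(k)$. ∎

## 4. PROOFS OF THEOREMS 2.3 AND 2.4

Under $P_u$ we have $G(z|x)=z-u(x)z(1-z)$. Thus $\xi_0=q(u(x_0))$, where $q(0)=p$ and, by implicit differentiation, $c\le q'\le1/2$ on $[-1/2,1/2]$. The values of $q$ lie in $[2p/3,\,1-2(1-p)/3]$, and [A1] and [A2] follow.

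Fix a smooth compactly supported $\chi$ with $\chi(0)=1$. For $0<h\le1$, put $v_h(x)=c_1h^s\chi((x-x_0)/h)$. We choose $c_1>0$ so small that

$$\|v_h\|_s\le\tfrac14,\qquad\int v_h^2\le h^{2s+d}.\tag{4.1}$$

If $\|u\|_s\le1/4$, the chi-square divergence of $P_u$ from $P_{u\pm v_h}$ is at most $h^{2s+d}$.

The next lemma is an $L^1$ martingale bound of the kind due to Davis (1970).

**Lemma 4.1.** *Suppose that $E_Q(dP/dQ-1)^2\le1/n$ and that $N$ is finite a.s. under $P$ and $Q$. For every event $\mathcal A$ determined at time $N$,*

$$|P(\mathcal A)-Q(\mathcal A)|\le C\,E_P\min\{1,(N/n)^{1/2}\}.$$

*Proof.* Let $L_k$ be the likelihood ratio of the first $k$ observations. The left side is at most $E_Q|L_N-1|$. For $a<b\le n$, condition on the history at time $a$ and apply the Cauchy–Schwarz inequality. This gives

$$E_Q|L_{N\wedge b}-L_{N\wedge a}|\le E_Q[L_a1(N>a)]\{(1+1/n)^{b-a}-1\}^{1/2}\le P\{N>a\}(2b/n)^{1/2}.$$

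Also $E_Q|L_N-L_{N\wedge n}|\le2P\{N>n\}$. Sum over consecutive points $a<b$ of the grid $0,1,2,4,\dots$, ended at $n$, and use $\sum1(N>a)\,b^{1/2}\le C(N\wedge n)^{1/2}$. ∎

**Proof of Theorem 2.3.** Take $h=n^{-1/(2s+d)}$, and let $\xi_\pm$ be the values of the quantile under $P_\pm=P_{u\pm v_h}$. They lie on opposite sides of $\xi_0$, at distance at least $cn^{-r}$. Exactness gives $P_-\{U\ge\xi_-\}=P_+\{U\ge\xi_+\}$, so

$$P\{\xi_-\le U<\xi_+\}=(P-P_-)\{U\ge\xi_-\}+(P_+-P)\{U\ge\xi_+\}.$$

Lemma 4.1 yields (2.5).

An exactly normal $T$ is an exact limit with $\alpha=1/2$, and for it the left side of (2.5) is at least $c\min(1,n^{-r}/\sigma)$. The choice $n=[\sigma^{-1/r}]$ gives the first part of (2.6). The second part follows because, for $r<1/2$, the identity $E\min\{1,(N/n)^{1/2}\}=\int_0^1P\{N>nt^2\}dt$ implies

$$\limsup_n n^rE\min\{1,(N/n)^{1/2}\}\le\frac1{1-2r}\limsup_n n^rP\{N>n\}.\tag{4.2}$$

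For (ii), take $c$ so small that $[p-c,p+c]\subset q([-1/4,1/4])$. For some $k$, the measure $\mu=P_0\{U\in\cdot\,,N\le k\}$ gives positive mass to this interval. Bisect the interval repeatedly, always keeping a closed half of larger mass. The limit point $y$ satisfies $\mu(y-\delta,y+\delta)\ge c'\delta$ for some $c'>0$ and all small $\delta$.

Let $P=P_u$, where $u$ is the constant with $q(u)=y$. Its density is at least $1/2$, so $P\{U\in\cdot\}\ge2^{-k}\mu$. The left side of (2.5) is therefore at least a positive multiple of $n^{-r}$ for large $n$. Now apply (4.2). ∎

**Proof of Theorem 2.4(i).** Divide the line into half-open cells of length $\ell/3$. By Lemmas 3.1 and 3.3, a block of $n_*=\lceil C\ell^{-1/r}\rceil$ observations estimates $\xi_0$ within $\ell/3$ with probability at least $1-\alpha/48$. The *block interval* is the union of the cell containing this estimate and its two neighbors. It misses the true cell with some probability $\tau\le\alpha/48$. We shall restore exactly the coverage lost in this way, using hypergeometric averaging as in Nacu and Peres (2005).

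Put $\epsilon_0=\alpha/12$ and $\epsilon_m=\exp(-b^22^m)$ for $m\ge1$. Choose $b$ so large that

$$6\sum_{i>m}\epsilon_i\le\tfrac12\alpha\exp(-2^{m+1})\qquad(m\ge0).\tag{4.3}$$

Define

$$k_m=[\nu_{2^m}/n_*],\qquad w_0=\alpha/12,\qquad w_{m+1}=w_m-b(2^m/k_m)^{1/2}.$$

By monotonicity, $\sum_m(2^m/\nu_{2^m})^{1/2}\le2S$. Hence, if the constant in (i) is small enough, $k_0\ge1$, $k_m\to\infty$, and $w_m\ge\alpha/24$ for all $m$.

For a given cell, let $\hat\tau_m$ be the fraction of the first $k_m$ block intervals that miss it. Define

$$Q_m=P\{\text{block 1 misses the cell},\ \hat\tau_i>w_i\ (i<m),\ \hat\tau_m\le w_m\mid\hat\tau_m\}.$$

By sufficiency, $Q_m$ is a known function of $\hat\tau_m$. It has three properties.

First, $Q_0\le w_0=\epsilon_0$. For $m\ge1$, Hoeffding's (1963) inequality for sampling without replacement gives

$$Q_m\le\exp\{-2k_{m-1}(w_{m-1}-w_m)^2\}=\epsilon_m.$$

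Second, $Q_m>0$ only for cells contained in at least half of the block intervals, and there are at most six such cells.

Third, for the true cell, the strong law shows that $\hat\tau_m\le w_m$ for some $m$ almost surely. Hence $\sum_mEQ_m=\tau$.

The procedure is as follows. With probability $1-\alpha$, observe one block and report its interval. With probability $6\epsilon_m$, go to level $m$: observe $k_m$ blocks and report a single cell, each cell having probability $(1-\alpha)Q_m/(6\epsilon_m)$. In all remaining cases report the empty set. These probabilities are legitimate by (4.3) and the first two properties.

By the third property, the coverage is

$$(1-\alpha)(1-\tau)+(1-\alpha)\tau=1-\alpha.$$

If $2^m\le j<2^{m+1}$, then $N>\nu_j$ requires a level above $m$. By (4.3), this has probability at most $e^{-j}$. ∎

For the converse we need a quantitative form of the Denjoy–Carleman theorem. The argument is that of Bang (1953).

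**Lemma 4.2.** *Let $0<\Lambda_1\le\Lambda_2\le\cdots$, $B_0=1$ and $B_k=\Lambda_1\cdots\Lambda_k$. Suppose that $\psi\in C^\infty[0,1]$ satisfies $\psi^{(k)}(0)=0$ and $|\psi^{(k)}|\le B_k$ for all $k\ge0$. If $\sum_{m>m_0}\Lambda_m^{-1}>e$, then $|\psi(1)|\le e^{-m_0}$.*

*Proof.* Say that $t$ has order $m$ if $|\psi^{(k)}(t)|\le e^{k-m}B_k$ for all $k\ge0$. The point $0$ has every order. Suppose $t$ has order $m$, with $0\le\delta\le1/(e\Lambda_m)$ and $t+\delta\le1$. For $k<m$, Taylor's formula gives

$$|\psi^{(k)}(t+\delta)|\le\sum_{i=0}^{m-k}e^{k+i-m}B_{k+i}\frac{\delta^i}{i!}\le e^{k-m}B_k\exp(e\Lambda_m\delta)\le e^{k-m+1}B_k.$$

For $k\ge m$ the last bound holds by assumption. So $t+\delta$ has order $m-1$. Starting at $0$ with a sufficiently large $m$, we reach $1$ with order $m_0$. ∎

**Proof of Theorem 2.4(ii).** We may assume $a\ge2$. Put $F(u)=P_u\{p\in I\}$ and $\nu_0=-1$. Let $\phi_j$ be the conditional probability of $\{p\in I,\ \nu_{j-1}<N\le\nu_j\}$ given the first $\nu_j$ observations. Then $F(u)=\sum_{j\ge1}E_u\phi_j$, and (2.8) gives $E_u\phi_j^2\le E_u\phi_j\le e^{1-j}$.

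For a direction $v$, write $|v|=(\int v^2)^{1/2}$ and

$$Y_i=\frac{v(X_i)(2Z_i-1)}{1+u(X_i)(2Z_i-1)}.$$

Under $P_u$ these variables are i.i.d., with mean zero and variance at most $|v|^2$. Moreover,

$$E_{u+tv}\phi_j=E_u\Big[\phi_j\prod_{i\le\nu_j}(1+tY_i)\Big].$$

The $k$th derivative at $t=0$ is $k!\,E_u[\phi_je_k]$, where $e_k$ is the $k$th elementary symmetric polynomial in these $Y_i$. Since $Ee_k^2\le\binom{\nu_j}{k}|v|^{2k}$,

$$|k!\,E_u[\phi_je_k]|\le(k!)^{1/2}\,\nu_j^{k/2}\,|v|^k\,e^{(1-j)/2}.\tag{4.4}$$

Let $b=\log_2a$. The doubling condition gives $\nu_j\le a(j/i)^b\nu_i$ for $i\le j$. Together with $(j/k)^{bk/2}\le(2b)^{bk/2}e^{j/4}$ and $k^k\le e^kk!$, this yields

$$\sum_j\nu_j^{k/2}e^{(1-j)/2}\le C^k\nu_k^{k/2},\qquad\nu_k^k\le C^k\nu_1\cdots\nu_k.$$

Thus the series for $F$ may be differentiated termwise along any segment in the family (2.4). Its $k$th derivative in the direction $v$ is bounded by $\Lambda_1\cdots\Lambda_k$, where

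$$\Lambda_i=C|v|(i\nu_i)^{1/2}.\tag{4.5}$$

At $u=0$, let $H_k(v)$ be the sum over $j$ of $k!\,E_0[\phi_je_k]$. Each summand is continuous in $v\in L^2$, and by (4.4) the series converges uniformly on bounded sets. Hence $H_k$ is continuous on $L^2$.

If $v$ is smooth and $v(x_0)=0$, then for small $|t|$ the distribution $P_{tv}$ lies in $\mathcal P$ and has quantile $p$ at $x_0$. Exactness gives $F(tv)=1-\alpha$, so $H_k(v)=0$ for all $k\ge1$. Such $v$ are dense in $L^2$. Therefore $H_k$ vanishes identically, even in directions that change the quantile.

Now take $v=v_h$ with $h=C\ell^{1/s}$, so that the quantile under $P_v$ exceeds $p+\ell$. We have $h\le1$ because $\ell$ is small, and $|v|\le C\ell^{1/(2r)}$ by (4.1). The interval $I$ cannot contain both quantiles, so $F(v)\le\alpha$.

The function $\psi(t)=F(tv)-(1-\alpha)$ satisfies the hypotheses of Lemma 4.2 with (4.5), and $|\psi(1)|\ge1-2\alpha$. Choose $m_0$ with $e^{-m_0}<1-2\alpha$. The lemma forces

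$$\sum_{m>m_0}(m\nu_m)^{-1/2}\le C|v|\le C\ell^{1/(2r)}.$$

By the doubling condition, each of the first $m_0$ terms of $S$ is at most a constant times the term with $m=m_0+1$. ∎

The same pair $P_0,P_v$ proves the claim made in Section 2 about the expected sample size. Apply Lemma 4.1 to the event $\{p\in I\}$, with $n=[h^{-(2s+d)}]$. This gives $1-2\alpha\le C(E_0N/n)^{1/2}$. Hence $E_0N\ge c\ell^{-1/r}$ for every exact interval of length at most $\ell$.

## 5. REMARKS

1. Conditions [A1] and [A2] require no smoothness of the design density. Unlike the conditions of Gangopadhyay and Sen (1988), however, they are global, and $s$ and $L$ must be known. Some such knowledge is necessary, for the reason found by Bahadur and Savage (1956). If $L$ is unrestricted, the model contains bumps $v$ of fixed height and arbitrarily small $L^2$ norm. Lemma 4.1 then excludes short intervals of coverage above $1/2$, whatever the stopping rule.

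2. Theorem 2.1 uses nothing specific to quantiles. It applies to a density or a regression function at a point, to their derivatives, and to nonlinear functionals, whenever the parameter is bounded and a uniform regular rate is known. The initial estimator need not have a limit law. Independent runs give exactly normal vectors. The root-$n$ case is excluded by (2.1).

3. These are existence and optimality theorems, and the constants have not been optimized. The estimator of Theorem 2.2 occasionally needs a very large sample. The interval of Theorem 2.4(i) avoids this, but it obtains exactness by sometimes reporting the empty set or a single cell. Theorem 2.3(ii) shows that no short interval can have both exactly equal tails and a finite expected sample size throughout the model.
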